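# An Exact Normal Tail Bound for Truncated Sample Means of Arbitrary Nonnegative Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be independent nonnegative random variables with finite, possibly unequal, means. We prove that
$$\mathbf P\Big(\sum_k (X_k-\mathbf EX_k)>z\sqrt{\textstyle\sum_k X_k^2}\Big)\le 1-\Phi(z)$$
for every $n$ and every $z\ge1.96$, with no extra factor and no correction term. The bound survives any truncation of the observations, even one chosen from the data to maximize the statistic. It is attained in the limit and is false for $0\le z<1$. If the largest observation is removed, it holds for all $z\ge0$. This gives a one-sided test with normal critical values that is valid at every sample size. The corresponding confidence bound has the optimal order for every nonnegative distribution with finite mean and infinite variance.

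## 1 Introduction

Insurance losses, file sizes and importance weights are nonnegative, and their variances are often infinite. Truncation is a standard tool for estimating the mean of such data [2].

Testing is harder. Student's statistic has a normal limit only under restrictive conditions [6, 9]. Under attraction to a non-normal stable law, its limit depends on the tail index [10]. Tang and Han [14] studied the Studentized truncated mean of independent, not identically distributed, nonnegative variables. They found a normal limit when the expected number $h_n$ of truncated observations tends to infinity, and other behaviour when $h_n$ stays bounded. Their test is asymptotic and concerns the truncated mean, and choosing its truncation level requires knowledge of the tails.

Finite-sample comparisons with the normal tail usually need an assumption or lose a factor. The relative error bounds of Jing, Shao and Wang [8] need more than two moments. For symmetric variables, the best constant in front of $1-\Phi(z)$ is about $3.18$ [1]. Pinelis [13] treats the left tail of a nonnegative sum with known second moments.

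Recently, Vlassis and Thomas [15] proved that Gaffke's test [5] is valid, and Zhu and Duchi [16] constructed a generalized binomial test. Both tests are asymptotically efficient [12, 16]. They require *each* mean to be at most the hypothesized value, and they are not valid for the average mean considered in [14]. For example, let $n\ge2$, let $X_1\in\{0,h\}$ have mean $n$, and let the other variables vanish. The average mean is 1, yet with probability $n/h$ both $p$-values equal $1-(1-1/h)^n<n/h$.

This leaves two questions. Can the ordinary normal critical value be used when nothing is known beyond independence and nonnegativity? If so, how should the truncation level be chosen? For the upper tail we show that it can be used, and that the level may simply be chosen to make the statistic largest.

Section 2 defines two test statistics, and Section 3 gives their tail bounds. Section 4 relates them to the statistic of [14]. Section 5 treats power, and Section 6 concludes. The proofs are in the Appendix.

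## 2 Two test statistics with a data-dependent truncation

Let $X_1,\dots,X_n$ be independent and nonnegative. Write $\mu_k=\mathbf EX_k$ and $M=\sum_k\mu_k$. Given $M_0\ge0$, we test
$$H_0:\ M\le M_0\qquad\text{against}\qquad H_1:\ M_0<M\le\infty .$$
Let $\|\cdot\|$ be the Euclidean norm, and read inequalities between vectors coordinatewise. Define
$$W_n(M_0)=\sup_{0\le y\le X,\ y\ne0}\frac{\sum_k y_k-M_0}{\|y\|},\tag{1}$$
with $\sup\emptyset=-\infty$. The supremum includes $y_k=X_k$, as well as $y_k=X_kI(X_k\le b_k)$ and $y_k=\min(X_k,b_k)$ for all levels $b_k$. The second statistic $W_n^o(M_0)$ is (1) computed after one largest observation has been replaced by $0$.

For $x\in[0,\infty)^n$ and $z\ge0$, put
$$L_z(x)=\max_{0\le y\le x}\Big\{\sum_ky_k-z\|y\|\Big\}.$$
This function is continuous, symmetric and nondecreasing in $x$. Let $x^{(j)}$ be $x$ with its $j$th coordinate replaced by $0$. Then
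$$W_n(M_0)>z\iff L_z(X)>M_0,\qquad W_n^o(M_0)>z\iff\min_jL_z(X^{(j)})>M_0 .$$

The best truncation level solves an equation of the type used by Hahn, Kuelbs and Weiner [7].

**Lemma 1.** *Let $z>0$. If $x$ has at most $z^2$ positive coordinates, then $L_z(x)=0$. Otherwise there is a unique $b>0$ with*
$$\sum_k\min(x_k/b,1)^2=z^2.\tag{2}$$
*Put $y_k=\min(x_k,b)$ and $u_k=y_k/b$. Then $L_z(x)=\sum_ky_k-z\|y\|$, and*
$$y_j(1-u_j)\le L_z(x)-L_z(x^{(j)})\le y_j(1-u_j/2).\tag{3}$$

## 3 Tail bounds for the two test statistics

### 3.1 The statistic $W_n$

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent and nonnegative, with $M<\infty$. For every $z\ge1.96$,*
$$\mathbf P\big(W_n(M)>z\big)\le1-\Phi(z).\tag{4}$$

Taking $y=X$ in (1) gives the inequality in the abstract. Taking a truncated sample gives the following.

**Corollary 1.** *Let $b$ be any measurable function of the data, and put $Y_k=X_kI(X_k\le b)$. For every $n$ and every $z\ge1.96$,*
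$$\mathbf P\Big(\frac1n\sum_k\mathbf EX_k\ \ge\ \frac1n\sum_kY_k-\frac zn\sqrt{\textstyle\sum_kY_k^2}\Big)\ge\Phi(z).$$

The parameter here is the true average mean. In particular, rejecting $H_0$ when $W_n(M_0)>1.96$ is a test of level $0.025$.

**Remark 1.** The squares in (1) cannot be centred at the sample mean. If the $X_k$ are Bernoulli with parameter $1-n^{-2}$, then with probability tending to one their sum exceeds $M$ and their sample variance is zero. For i.i.d. variables with finite variance, not centring makes the test conservative. With infinite variance it costs nothing asymptotically (see the proof of Theorem 4).

### 3.2 The statistic $W_n^o$

Removing one observation gives stochastic domination on the whole positive half-line.

**Theorem 2.** *Under the assumptions of Theorem 1, $\mathbf P(W_n^o(M)>z)\le1-\Phi(z)$ for every $z\ge0$.*

At $z=0$ this says that $\mathbf P(\sum_kX_k-\max_kX_k>M)\le1/2$.

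**Theorem 3.** *(i) The bound $1-\Phi(z)$ cannot be lowered at any $z$ covered by Theorem 1 or Theorem 2.*

*(ii) For every $0\le z<1$, inequality (4) fails for some i.i.d. Bernoulli variables, even without truncation.*

**Remark 2.** The proofs use the leave-one-out duality of Zhu and Duchi [16]. For equal means, the functions $J^\pm$ in the Appendix are essentially theirs, after a change of variable. Extending these functions to unequal means gives Theorem 2.

That construction does not prove Theorem 1. A single large observation can carry the sample into the rejection region from far outside, and the dual inequality then fails. The main new step is a correction $G$ supported near the boundary of the region. It moves this deficit to the boundary, where a third-order gain pays for it. The idea was suggested by Lorden's inequality for the overshoot of a random walk [11].

## 4 The relationship between $W_n$ and $T_n$

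Let $b_n$ be nonrandom, and put $Y_{nk}=X_kI(X_k\le b_n)$ and $\bar Y_n=n^{-1}\sum_kY_{nk}$. The statistic of [14] is
$$T_n=\frac{\sum_k(Y_{nk}-\mathbf EY_{nk})}{\big[\sum_k(Y_{nk}-\bar Y_n)^2\big]^{1/2}} .$$

**Theorem 4.** *Let $X_k$, $k\ge1$, be independent and nonnegative. Suppose that their laws form a tight family and that $n^{-1}\sum_kY_{nk}^2\to\infty$ in probability. Then*
$$\limsup_{n\to\infty}\mathbf P(T_n>z)\le1-\Phi(z)\qquad(z>1.96).$$
*Every subsequential limit $T$ of $T_n$ satisfies $\mathbf P(T>z)\le1-\Phi(z)$ for $z\ge1.96$.*

The assumptions hold for every i.i.d. sequence with $\mathbf EX_1^2=\infty$ and every $b_n\to\infty$. Neither regular variation nor a condition on $h_n$ is needed. Thus the critical limits of [14], and the limits of [10] for centred nonnegative variables with index $1<\alpha<2$, have upper tails below the normal tail from $1.96$ on. No such result holds for the lower tail, since $T_n\to-\infty$ is possible [14, Theorem 1(iii)].

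## 5 Power of the test

Let the $X_k$ be i.i.d., with mean $\mu$ and $\mathbf EX_1^2=\infty$. For large $n$, define $c_n$ and $\Delta_n$ by
$$n\,\mathbf E\min(X_1/c_n,1)^2=1,\qquad \Delta_n=c_n+n\,\mathbf E(X_1-c_n)_+ .$$

**Theorem 5.** *(i) If $\mu<\infty$, then $\mathbf P(n\mu-L_z(X)\ge x\Delta_n)\le(1+z)^2/x^2$ for all $x\ge1$.*

*(ii) Let $\hat M_n$ be any statistic with $\mathbf P(\hat M_n>n\mathbf EX_1)\le\beta$ under every i.i.d. nonnegative law. If $\mu<\infty$ and $0<\varepsilon<1$, then for large $n$,*
$$\mathbf P(n\mu-\hat M_n<\varepsilon\Delta_n/2)\le\beta+\varepsilon .$$

*(iii) If $\mu=\infty$, then $L_z(X)/n\to\infty$ almost surely.*

So rule (2) attains the best possible order $\Delta_n$ for each such distribution with finite mean, without knowing its tail. For regularly varying tails with $1<\alpha<2$, this is the order of the critical sequence of [14]. A related detectability result for other tests appears in [16].

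## 6 Conclusion

For independent nonnegative observations, the worst-case upper tail of the self-normalized sum is exactly the normal tail from $1.96$ on. This holds with unequal means, without moments beyond the first, and after optimizing the truncation on the same data.

We do not claim that $1.96$ is the smallest threshold from which (4) holds. By Theorem 3 that threshold lies in $[1,1.96]$, and we conjecture that it equals 1.

## Appendix: Proofs of Lemma 1 and the theorems

**Proof of Lemma 1.** The first claim is the Cauchy–Schwarz inequality. Otherwise, the left side of (2) exceeds $z^2$ while $b$ is at most the smallest positive coordinate. It then decreases continuously and strictly to $0$, so $b$ exists and is unique.

Since $\|u\|=z$, every $0\le y'\le x$ satisfies
$$\sum_ky'_k-z\|y'\|\le\sum_k(1-u_k)y_k'\le\sum_k(1-u_k)y_k,$$
with equality at $y'=y$. Restricting to $y'_j=0$ gives the lower bound in (3). For the upper bound, take $y'=y^{(j)}$ and use $\|y\|-\|y^{(j)}\|\ge y_j^2/(2\|y\|)$ and $\|y\|=zb$. ∎

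**Reduction for Theorems 1 and 2.** Every law on $[0,\infty)$ with finite mean is a mixture of laws on at most two points of $[0,\infty)$ with the same mean. This standard reduction (compare [3]) lets us assume that $X_k=l_k+h_kB_k$, where $l_k,h_k\ge0$ and the $B_k$ are independent Bernoulli variables.

Replacing $y$ by $(y-l)_+$ shows that $L_z(l+x)\le\sum_kl_k+L_z(x)$. We may therefore take $l_k=0$ and discard the constant variables. From now on,
$$X_k\in\{0,h_k\},\qquad0<\mu_k<h_k,\qquad r_k=h_k-\mu_k,\qquad\beta=1-\Phi(z).$$
Identify an outcome with the set $A=\{k:X_k=h_k\}\subset[n]$. Write $A-k$ for $A\setminus\{k\}$, and put $m_A=\sum_{k\notin A}\mu_k$. Define
$$\kappa_k(t)=1+h_k\int_0^te^{\mu_kv}\,dv,\qquad e_A(t)=e^{-Mt}\prod_{k\in A}\kappa_k(t)_+,$$
$$J^+(A)=\int_0^\infty e_A(t)\,dt,\qquad J^-(A)=\int_{-\infty}^0e_A(t)\,dt,\qquad d=(1-\beta)J^--\beta J^+ .$$
If $A\ne[n]$, then $e_A$ decays exponentially as $t\to\infty$, so $J^+(A)$ is finite. If $A\ne\emptyset$, then $e_A$ vanishes for large negative $t$, so $J^-(A)$ is finite.

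Call a family $U$ of sets increasing if it is closed under taking supersets. For $A\in U$, put
$$C(A)=\{i\in A:A-i\notin U\},\qquad N(A)=A\setminus C(A).$$

**Lemma 2.** *Let $U$ be an increasing family whose members have at least two elements. Suppose that some $G:U\to\mathbb R$ satisfies*
$$\sum_{j\in N(A)}r_jG(A-j)-m_AG(A)\ge\sum_{i\in C(A)}r_i\,d(A-i)\qquad(A\in U).\tag{A.1}$$
*Then $\mathbf P(U)\le\beta$.*

*Proof.* We may assume that $U\ne\emptyset$, so $[n]\in U$. For a set function $f$, let
$$\mathcal Df(A)=\sum_{k\in A}r_kf(A-k)-m_Af(A)=\sum_{k=1}^n(X_k-\mu_k)f(A-k).$$
By independence, $\mathbf E\,\mathcal Df=0$.

We have $\kappa_k'=\mu_k\kappa_k+r_k$. Hence, for almost every $t$,
$$\sum_{k\in A}r_ke_{A-k}(t)-m_Ae_A(t)\ge e_A'(t),$$
with equality where $e_A(t)>0$. Integration gives $\mathcal DJ^+(A)\ge-1$ for $A\ne[n]$, and $\mathcal DJ^-(A)\ge1$ for $|A|\ge2$.

Take $f=\beta J^+$ outside $U$ and $f=(1-\beta)J^-+G$ on $U$. If $A\notin U$, then no $A-k$ lies in $U$, so $\mathcal Df(A)\ge-\beta$. If $A\in U$, then (A.1) gives $\mathcal Df(A)\ge(1-\beta)\mathcal DJ^-(A)\ge1-\beta$. Thus $\mathcal Df\ge I_U-\beta$, and we take expectations. ∎

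Given $0<y_k\le h_k$, put
$$q_k=\min(r_k/y_k,1),\qquad p_k=1-q_k,\qquad\epsilon_k=r_k-q_ky_k\ge0,\qquad\tilde\kappa_k(t)=1+\int_0^{ty_k}e^{p_kv}\,dv .$$
Note that $p_ky_k\le\mu_k$. For $w\ge0$, let
$$\Lambda(w)=\log(1+w)-w+\frac{w^2}2=w^3\int_0^1\frac{s^2\,ds}{1+ws}.$$

**Lemma 3.** *Omit the index $k$ and write $w=ty$.*

*(a) For $t\le0$, we have $\kappa(t)_+\le\exp(w-qw^2/2)$.*

*(b) For $t\ge0$, we have $\kappa(t)\ge\tilde\kappa(t)+\epsilon t$, and*
$$\log\tilde\kappa(t)\ge w-\frac{qw^2}2,\qquad\log\tilde\kappa(t)\ge w-\frac{w^2}2+q\Lambda(w)+\frac{pw^2}3 .$$

*Proof.* Write $\kappa(t)=e^{\mu t}+r\int_0^te^{\mu v}dv$. The function $\tilde\kappa$ has the same form, with $(\mu,r)$ replaced by the smaller pair $(py,qy)$. This gives $\kappa\ge\tilde\kappa+\epsilon t$ for $t\ge0$. For $t\le0$ we have $\kappa(t)=e^{\mu t}\big(1-r\int_0^{|t|}e^{\mu v}dv\big)$, so $\kappa_+\le\tilde\kappa_+$.

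Where $\tilde\kappa>0$, the derivative $\zeta=\partial_w\log\tilde\kappa$ satisfies $\zeta>p$ and $\zeta'=-\zeta(\zeta-p)$. So $\zeta$ is decreasing and convex, and it lies above its tangent $1-qw$ at $0$. Integrating from $0$ gives (a) and the first logarithmic bound.

For fixed $w\ge0$, the function $\log\tilde\kappa$ is convex in $p$. It is therefore at least $\log(1+w)+pw^2/(2+2w)$. Since $\Lambda(w)\ge w^3/(3+3w)$, we have $\Lambda(w)+w^2/(2+2w)\ge w^2/3$. This gives the second bound. ∎

**Notation for Theorem 1.** Let $z\ge1.96$ and $U=\{A:L_z(A)>M\}$. This family is increasing, and its members have more than $z^2$ elements. For $A\in U$, let $1/\theta_A$ be the solution of (2), and put $\ell_A=L_z(A)-M>0$. By (3),
$$\ell_A\le\min\{h_i,\ 1/(2\theta_A)\}\qquad(i\in C(A)).\tag{A.2}$$

When working with one fixed $A$, we multiply all variables by a constant so that $\theta_A=z$. Put $y_k=\min(h_k,1/z)$ and $u_k=zy_k$, and define $p_k,q_k,\epsilon_k$ from these $y_k$. Then
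$$\sum_{k\in A}y_k^2=1,\qquad\sum_{k\in A}y_k-M=z+\ell_A,\qquad \delta_i:=y_i-\ell_A\in[0,y_i]\quad(i\in C(A)).$$
Let
$$\psi(u)=\begin{cases}u-2u^2/3,&0\le u\le3/4,\\ 3/8,&3/4\le u\le1,\end{cases}\qquad\qquad\sigma_k=\frac{y_k^3}2+\frac{y_k^2\,\psi(u_k)}z .$$
The function $\psi$ is nondecreasing. For $0<u\le1$ it satisfies
$$\Big(\frac12+\frac{\psi(u)}u\Big)\Big(1+\frac{7u}6\Big)\le1.9,\tag{A.3}$$
$$u-0.868u^2+\frac{u^2}{z^2}\Big(\frac u2+\psi(u)\Big)\le\psi(u).\tag{A.4}$$

To check (A.3), note that for $u\le3/4$ its left side is $3/2+13u/12-7u^2/9<1.88$. On $[3/4,1]$ it is convex, with end values $15/8$ and $91/48$.

To check (A.4), use $z^{-2}<0.2604$. For $u\le3/4$ we have $u/2+\psi\le3/4$, and $0.868-0.1953>2/3$. On $[3/4,1]$ the left side is at most $u-0.77u^2+0.1302u^3$. This function is concave there. At $u=0.82$ its value is below $0.3741$ and its slope is below $0.001$ in absolute value, so it stays below $3/8$.

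**Lemma 4.** *With this normalization, every $i\in C(A)$ satisfies*
$$d(A-i)\le\delta_i-0.368\,z\,y_i^2-\sum_{k\in A-i}\big(q_k\sigma_k+0.49\,p_ky_k^2+0.3\,\epsilon_k\big).$$

*Proof.* Put $B=A-i$ and $g(t)=e^{zt-t^2/2}$, and let
$$R(s)=\int_0^\infty e^{-st-t^2/2}dt,\qquad a_m=\beta\int_0^\infty t^mg(t)\,dt,\qquad n_m=(1-\beta)\int_0^\infty t^mg(-t)\,dt .$$
Here $R$ is Mills' ratio, $R'=sR-1$ and $R''=R+sR'$. We use two numerical values:
$$R(1.96)=0.42774\ldots,\qquad R(1.449)=0.52758\ldots.$$

*The constants.* We have $a_0=n_0$, and integration by parts gives
$$a_1=1-n_1,\qquad a_2=z+n_2,\qquad a_3=z^2+2-n_3,\qquad a_4=za_3+3a_2 .$$
Since $n_m\le|R^{(m)}(1.96)|$, we get $n_1\le0.162$, $n_2\le0.111$ and $n_3\le0.106$. Hence $a_1\ge0.838$, $a_2\ge z$, $a_3\ge5.735$ and $za_3\ge5.4a_2$. The last inequality gives $3a_4/(4a_3)\le7z/6$.

*The positive half-line.* By Lemma 3(b),
$$e_B(t)\ge e^{-Mt}\prod_{k\in B}\tilde\kappa_k(t)+t\sum_{k\in B}\epsilon_k\,e^{-Mt}\prod_{l\in B-k}\tilde\kappa_l(t).$$
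Since $w-w^2/2\le1/2$, the factor multiplying $t\epsilon_k$ is at least $g(t)/e$. For the first product, use the last bound of Lemma 3 and $e^x\ge1+x$. This yields
$$e_B(t)\ge g(t)\Big[1-\delta_it+\frac{y_i^2t^2}2+\sum_{k\in B}\Big(q_k\Lambda(ty_k)+\frac{p_ky_k^2t^2}3+\frac{\epsilon_kt}e\Big)\Big].$$
Apply Jensen's inequality to $1/(1+y_kst)$ under the measure $s^2t^3g(t)\,ds\,dt$ on $[0,1]\times[0,\infty)$. Together with (A.3), it gives
$$\beta\int_0^\infty g(t)\Lambda(ty_k)\,dt\ge\frac{a_3y_k^3/3}{1+3a_4y_k/(4a_3)}\ge\frac{1.9\,y_k^3}{1+7u_k/6}\ge\sigma_k .$$
Therefore
$$\beta J^+(B)\ge a_0-a_1\delta_i+\frac{zy_i^2}2+\sum_{k\in B}\Big(q_k\sigma_k+\frac z3p_ky_k^2+0.3\,\epsilon_k\Big).\tag{A.5}$$

*The negative half-line.* Put $s=z-\delta_i\ge z-1/z>1.449$ and $\eta=y_i^2+\sum_{k\in B}p_ky_k^2\in[0,1]$. Lemma 3(a) and convexity in $\eta$ give
$$J^-(B)\le\int_0^\infty e^{-st-(1-\eta)t^2/2}dt\le R(s)+\eta\Big(\frac1s-R(s)\Big).$$
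The functions $1/s-R(s)$ and $R''(s)/2$ are decreasing, by their integral representations. At $1.449$ they are below $0.163$ and $0.094$, respectively. Expanding $R$ about $z$ and using $\delta_i\le y_i$, we get
$$(1-\beta)J^-(B)\le n_0+n_1\delta_i+0.257\,y_i^2+0.163\sum_{k\in B}p_ky_k^2 .\tag{A.6}$$
Subtract (A.5) from (A.6), and note that $z/2-0.257\ge0.368z$ and $z/3-0.163\ge0.49$. ∎

**Proof of Theorem 1.** We apply Lemma 2 with
$$G(A)=\frac1{2z^4}\sum_{i\in C(A)}r_i\Big[\min\big\{\theta_A(1-\theta_A\ell_A),\ \theta_A^2(h_i-\ell_A)\big\}\Big]^2 .$$
Multiplying all variables by $c>0$ multiplies $r_k$ and $m_A$ by $c$, and divides $G$ and $d$ by $c$. So (A.1) is scale invariant. Fix $A\in U$, normalize as above, and write $C=C(A)$ and $N=N(A)$. Then $G(A)=\frac12\sum_{i\in C}r_i\delta_i^2$.

*Step 1: the left side of (A.1).* Let $j\in N$ and $A'=A-j\in U$. Then $C\subset C(A')$ and $\theta_{A'}\ge z$. By (3), $\ell_A-\ell_{A'}\ge y_j(1-u_j)$.

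For $i\in C$, inequality (A.2) at $A'$ shows that both $\theta(1-\theta\ell_{A'})$ and $\theta^2(h_i-\ell_{A'})$ are nonnegative and nondecreasing on $0\le\theta\le\theta_{A'}$. Evaluating them at $\theta=z$ gives
$$G(A')\ge\frac12\sum_{i\in C}r_i(y_i-\ell_{A'})^2\ge G(A)+y_j(1-u_j)\sum_{i\in C}r_i\delta_i .$$
Put
$$\tau=\sum_{k\in C}q_ky_k,\qquad\omega=1-\sum_{j\in N}q_jy_j^2(1-u_j)\in[0,1].$$
Since $h_j\ge y_j$ and $\mu_k\ge p_ky_k$,
$$\sum_{j\in N}r_j-m_A=\sum_{j\in N}h_j+\sum_{k\in C}\mu_k-M\ge z-\tau .$$
Also $r_j\ge q_jy_j$. So the left side of (A.1) is at least $(1-\omega)\sum_{i\in C}r_i\delta_i+(z-\tau)G(A)$. It remains to show that
$$\sum_{i\in C}r_i\,\Xi_i\le0,\qquad\text{where}\quad\Xi_i=d(A-i)-(1-\omega)\delta_i+\frac{(\tau-z)\delta_i^2}2 .\tag{A.7}$$

*Step 2: a bound on each $\Xi_i$.* Put $\rho_i=y_i(1-u_i/2)\le1/(2z)$. Since $0\le\omega\le1$ and $0\le\delta_i\le y_i\le1/z$,
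$$\omega\delta_i+\frac{(\tau-z)\delta_i^2}2\le\omega\Big(\delta_i-\frac{z\delta_i^2}2\Big)+\frac{\tau\delta_i^2}2\le\omega\rho_i+\frac{\tau y_i^2}2 .$$
Lemma 4 now gives
$$\Xi_i\le\omega\rho_i+\frac{\tau y_i^2}2-0.368zy_i^2-\sum_{k\in A-i}\big(q_k\sigma_k+0.49p_ky_k^2+0.3\epsilon_k\big).$$
Substitute
$$\omega=\sum_{k\in C}q_ky_k^2+\sum_{k\in N}q_ku_ky_k^2+\sum_{k\in A}p_ky_k^2 .$$
Three kinds of terms can be absorbed:

- For $k\in N$, we have $u_ky_k^2\rho_i\le y_k^3/2\le\sigma_k$.
- For $k\ne i$, we have $p_ky_k^2\rho_i\le0.49p_ky_k^2$.
- For $k=i$, we have $y_i^2\rho_i\le\sigma_i$, because $\psi(u)\ge u(1-u)/2$. Hence $p_iy_i^2\rho_i+q_i\sigma_i\le\sigma_i$.

It follows that
$$\Xi_i\le\sum_{k\in C}q_k\Big(y_k^2\rho_i+\frac{y_i^2y_k}2-\sigma_k\Big)-\big(0.368zy_i^2-\sigma_i\big)-0.3\sum_{k\in C-i}\epsilon_k .$$
The quantity $0.368zy_i^2-\sigma_i$ is nonnegative, since $\sigma_i\le7y_i^2/(8z)$. The bound therefore remains true if we multiply this quantity by $\sum_{k\in C}q_ky_k^2\le1$. By (A.4), $\rho_i-0.368zy_i^2+\sigma_i\le\psi(u_i)/z$. We obtain
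$$\Xi_i\le\sum_{k\in C}q_ky_kH_{ik}-0.3\sum_{k\in C-i}\epsilon_k,\qquad H_{ik}=\frac{y_k\big(\psi(u_i)-\psi(u_k)\big)}z+\frac{y_i^2-y_k^2}2 .$$

*Step 3: summation over pairs.* Since $\psi$ is nondecreasing,
$$H_{ik}+H_{ki}=-\frac{(y_i-y_k)\big(\psi(u_i)-\psi(u_k)\big)}z\le0 .$$
Moreover, $H_{ii}=0$ and $H_{ik}\le7/(8z^2)<0.3$. Using $r_i=q_iy_i+\epsilon_i$, we conclude that
$$\sum_{i\in C}r_i\Xi_i\le\sum_{i,k\in C}q_iy_i\,q_ky_k\,H_{ik}+\sum_{i,k\in C,\ i\ne k}\epsilon_i\,q_ky_k\,(H_{ik}-0.3)\le0 .$$
This proves (A.7), and with it the theorem. ∎

**Proof of Theorem 2.** The family $U=\{A:\min_{j\in[n]}L_z(A-j)>M\}$ is increasing, and its members have at least two elements. By Lemma 2 with $G=0$, it suffices to show that $d(B)\le0$ whenever $B\ne[n]$ and $L_z(B)>M$.

Choose $0<y_k\le h_k$, $k\in B$, with $s=\sum_{k\in B}y_k-M>z\|y\|$. Put $v=\sum_{k\in B}q_ky_k^2\in(0,\|y\|^2]$. By Lemma 3, $e_B(t)$ lies above $e^{st-vt^2/2}$ for $t\ge0$ and below it for $t\le0$. Hence
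$$\frac{J^-(B)}{J^+(B)}\le\frac{1-\Phi(s/\sqrt v)}{\Phi(s/\sqrt v)}\le\frac\beta{1-\beta}.\qquad∎$$

**Proof of Theorem 3.** Fix an integer $k>z^2$ and $0<\lambda<k-z\sqrt k$. Let the observations be Bernoulli with parameter $\lambda/n$, and let $S$ be their sum. Then $S\ge k$ implies $S-M>z\|X\|$.

Let $n\to\infty$, and then let $\lambda\uparrow k-z\sqrt k$. If $\Gamma_k$ is a sum of $k$ independent standard exponential variables, $\mathbf P(S\ge k)$ tends to
$$\mathbf P(\Gamma_k\le k-z\sqrt k)=1-\Phi(z)+\frac{(1-z^2)\Phi'(z)}{3\sqrt k}+o(k^{-1/2}).$$
The equality is the Edgeworth expansion [4, Section XVI.4]. This proves both claims for $W_n$. For $W_n^o$, use the event $S\ge k+1$ and the central limit theorem for $\Gamma_{k+1}$. ∎

**Proof of Theorem 4.** Put $Q_n=n^{-1}\sum_kY_{nk}^2$. For every $K>0$,
$$\bar Y_n\le K+\Big(Q_n\cdot\frac1n\sum_kI(X_k>K)\Big)^{1/2}.$$
Tightness and $Q_n\to\infty$ give $\bar Y_n^2/Q_n\to0$ in probability. So the ratio of $\sum_k(Y_{nk}-\bar Y_n)^2$ to $\sum_kY_{nk}^2$ tends to 1 in probability. Apply Theorem 1 to the $Y_{nk}$ at any $z'\in[1.96,z)$, and let $z'\uparrow z$. The statement about $T$ follows from the portmanteau theorem and right continuity. ∎

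**Proof of Theorem 5.** (i) Put $Y_k=\min(X_k,c_n)$ and $Z=|\sum_k(Y_k-\mathbf EY_k)|+z\|Y\|$. Then $n\mu-L_z(X)\le n\mathbf E(X_1-c_n)_++Z$, so the event in (i) implies $Z\ge xc_n$. Since $\mathbf EZ^2\le(1+z)^2c_n^2$, Chebyshev's inequality gives the claim.

(ii) Put $w=\min(X_1/c_n,1)$. Then $n\mathbf E(X_1w)=\Delta_n$. Since $c_n\to\infty$ and $\mathbf EX_1^2=\infty$,
$$n\mu\,\mathbf Ew\le\frac{n\mu^2}{c_n}=\frac{c_n\mu^2}{\mathbf E\min(X_1,c_n)^2}=o(\Delta_n).$$
Consider the law with density $1-\varepsilon(w-\mathbf Ew)$ relative to the law of $X_1$. Its mean $\mu'$ satisfies $n\mu'\le n\mu-\varepsilon\Delta_n/2$ for large $n$. Its chi-square divergence from the original law is at most $\varepsilon^2/n$. The two product laws are therefore within total variation distance $\frac12(e^{\varepsilon^2}-1)^{1/2}\le\varepsilon$. Under the new law, the event in (ii) has probability at most $\beta$, which proves the claim.

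(iii) For fixed $b$, the strong law gives $\liminf_nL_z(X)/n\ge\mathbf E\min(X_1,b)$ almost surely. Let $b\to\infty$ through the integers. ∎
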